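\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\bL{\mathbb{L}}
\def\bS{\mathbb{S}}
\def\bE{\mathbb{E}}
\def\bT{\mathbb{T}}
\def\one{\mathbf{1}}
\def\ker{\mathop{\sf Ker}\nolimits}
\def\kos{\mathop{\sf Kos}\nolimits}
\def\tor{\mathop{\sf Tor}\nolimits}
\def\pf{\noindent Proof: }
\def\done{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title[The Number of Laws on a Sublattice]{The Number of Laws of a Discrete Multidimensional System on a Sublattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The solutions of a system of linear partial difference equations on $\Z^n$, with constant complex coefficients, restrict to a system on every sublattice of full rank. We ask how many equations the restricted system needs, and bound this number by the position of the sublattice relative to finitely many degenerate sublattices. The number stays bounded if $n\leqslant 2$ or if the system is controllable, but can be unbounded when $n=3$. It is always at most polynomial in the index, and the worst exponent is exponential in $n$. Moreover, every function $f(N)$ computable in linear space is, up to a bounded error, the number of equations needed on $N\Z^n$ by a scalar system in some dimension $n$. It follows that boundedness is undecidable when $n$ is part of the input.
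\end{abstract}

\maketitle

\section{introduction}

In this paper we count the laws that a discrete multidimensional system, or $n$-D system, needs after it has been contracted to a sublattice. Such a system is the set of solutions on $\bL=\Z^n$ of the difference equations in a submodule $P\subset A^k$, where $A=\C[\sigma_1^{\pm1},\ldots,\sigma_n^{\pm1}]$. Pal and Shankar \cite{ps} show that the restrictions of its trajectories to a sublattice $\bS$ form a system, whose laws are the elements of $P$ supported in $\bS$. They find the coarsest sublattice from which the system is recovered by extension, and propose passing to it as a way of lowering complexity. A system can however be observed on any sublattice, and we ask what it costs to describe it there. Let $\nu(P,\bS)$ be the least number of laws that define the contracted system. {\it For a fixed system, how does $\nu(P,\bS)$ vary as $\bS$ runs through the sublattices of full rank?}

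In one dimension nothing happens. The Fibonacci law $\sigma^2-\sigma-1$, for instance, contracts on $N\Z$ to the single law $\sigma^{2N}-L_N\sigma^N+(-1)^N$, where $L_N$ is a Lucas number. By contrast, the 5-D system with the two laws
\begin{equation}\label{five}
(\sigma_2-1)-\sigma_1(\sigma_3-1),\qquad (\sigma_4-1)-\sigma_1(\sigma_5-1)
\end{equation}
needs more than $N$ laws when only every $N$-th sample in the first direction is kept (Example 6.1).

We give three results. The first locates the source of such growth. To each system we attach finitely many degenerate sublattices $\bE_1,\ldots,\bE_s$, which come from cosets of subtori in its associated varieties, and we prove that
\[
\nu(P,\bS)\leqslant C\,\max_j\,[\bL:\bS+\bE_j]^{\,n2^n},
\]
with $C$ depending only on $P$ (Theorem 3.1). If $n\leqslant2$, or if the system is controllable, there are no $\bE_j$ and $\nu(P,\bS)$ is bounded. For $n=3$ it can be unbounded.

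The second result is that the exponent must be exponential in $n$. For every $n\geqslant6$ there is a system that needs at least $N^{2^{\lfloor n/2\rfloor-3}}$ laws on the sublattice $N\Z\times\Z^{n-1}$ of index $N$, for all $N$ (Theorem 4.1).

The third and main result is that the number of laws can be prescribed. Let $f$ be any function from the positive to the nonnegative integers that is computable in linear space. Then, for some $n$, there is an ideal $P\subset A$ and a constant $c$ such that
\[
f(N)\leqslant\nu(P,N\Z^n)\leqslant f(N)+c\qquad\text{for all }N\geqslant1 .
\]
In fact we determine $\nu(P,\bS)$, to within $c$, for every $\bS$ of full rank (Theorem 6.1). Thus the number of laws can be of the order of $\log\log N$, or of $N^{\sqrt2}$, or it can be large precisely when $N$ is a large prime. It follows that no algorithm decides, given $n$ and $P$, whether it is bounded.

The closest earlier work that we know, apart from \cite{ps}, is that of Arzhakova, Lind, Schmidt and Verbitskiy \cite{alsv}. They study the contraction to $N\Z^n$ of a scalar system with one law; it again has one law, and the question there is the size of its coefficients. We know of no earlier estimate for the number of laws of a general contraction. In neighbouring problems the answer is a quasi-polynomial, as for the Betti numbers of abelian congruence covers \cite{sa}, or the numbers of generators in constructible families of multigraded modules \cite{dmm}. Our main result shows that contraction admits no such theorem. The upper bound rests on theorems of Evertse \cite{ev}, Hermann \cite{as} and Forster \cite{fo}. The lower bound adapts the repeated squaring of Mayr and Meyer \cite{mm}, at the cost of two variables for each squaring as in Yap \cite{ya}. In those papers the large exponents are generated from exponents written into the equations, whereas here the equations are fixed and only the sublattice moves.

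Section 2 reduces the count to a local one and gives the 3-D example. Section 3 proves the upper bound. Section 4 introduces the modules from which our systems are built, and proves the lower bound. Section 5 writes a computable function as the dimension of the solution space of a boundary value problem, and Section 6 converts every such dimension into a number of laws.

\section{counting laws locally}

We keep the notation of \cite{ps}, with $\C$ as the field. For a sublattice $\bS\subset\bL$, the subalgebra $A_S\subset A$ is spanned by the monomials $\sigma^s$, $s\in\bS$, and the contraction of $P\subset A^k$ is $P^c_S=P\cap A_S^k$. We write $\bS_N$ for $N\Z\times\Z^{n-1}$.

\begin{definition}
The number of laws $\nu(P,\bS)$ is the least number of generators of the $A_S$-module $P^c_S$.
\end{definition}

Systems correspond bijectively to submodules \cite[Remark 2.2]{ps}. Hence $\nu(P,\bS)$ is also the least number of rows in a matrix of difference operators on $\bS$ whose kernel is the set of restricted trajectories.

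The torus $\bT=(\C^*)^n$ acts on $A$ by $(ga)(z)=a(gz)$, and on $A^k$ coordinatewise. For a sublattice $\bE$, let $G_E=\{g\in\bT~|~g^e=1\text{ for all }e\in\bE\}$. If $\bE$ has full rank, then $G_E$ has order $[\bL:\bE]$, and is the Galois group of $A$ over $A_E$ studied in \cite{ps}. If $\bE$ is primitive, that is, if $\bL/\bE$ is torsion free, then $G_E$ is a subtorus whose dimension is the corank of $\bE$. A subscript $z$ denotes localisation at the point $z\in\bT$.

\begin{lemma}
Let $\bS$ have full rank. Let $\nu^*(P,\bS)$ be the maximum, over $z\in\bT$, of the least number of generators of the $A_z$-module $\bigcap_{g\in G_S}(gP)_z$. Then $\nu^*(P,\bS)$ is the maximum of $\dim_\C P_S^c/\mathfrak mP_S^c$ over the maximal ideals $\mathfrak m$ of $A_S$, and
\[
\nu^*(P,\bS)\leqslant\nu(P,\bS)\leqslant\nu^*(P,\bS)+n .
\]
\end{lemma}
\pf The module $\bigcap_g gP$ is $G_S$-invariant and lies between $P_S^c$ and $P$. By \cite[Proposition 5.3]{ps} it is the extension of its contraction, and so is isomorphic to $A\otimes_{A_S}P_S^c$. Its fibre at $z$ is therefore $P_S^c/\mathfrak mP_S^c$, where $\mathfrak m$ lies under $z$, and every $\mathfrak m$ occurs. With Nakayama's lemma, this gives the first assertion and the first inequality. The second inequality is Forster's theorem \cite{fo}: a finitely generated module over a Noetherian ring of dimension $n$ that is locally generated by $m$ elements is generated by $m+n$ elements. \done

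In particular, when $P$ is an extension from $\bS$, contraction changes the number of laws by at most $n$. Our first examples of growth come from the following ideal.

\begin{lemma}
For $D\geqslant1$, the ideal $\mathfrak g_D=(w_1^D,w_2^D,w_3^D):(w_1+w_2+w_3)^D$ of $\C[w_1,w_2,w_3]$ needs at least $D$ generators, even after localisation at the origin.
\end{lemma}
\pf Let $M=\C[w_1,w_2,w_3]/(w_1^D,w_2^D,w_3^D)$ and $\ell=w_1+w_2+w_3$. By the hard Lefschetz theorem for $(\mathbb P^{D-1})^3$, see \cite{st}, the map $\ell^{3D-3-2i}:M_i\to M_{3D-3-i}$ is bijective for $2i\leqslant3D-3$. So $\ell^D$ is injective on $M_i$ for $i\leqslant D-2$, and $\mathfrak g_D$ vanishes in these degrees. In degree $D-1$ its dimension is at least $\dim M_{D-1}-\dim M_{2D-1}=\binom{D+1}{2}-\binom D2=D$. \done

\noindent{\bf Example 2.1.} Let $n=3$. Put $\ell_1=\sigma_2-1$, $\ell_2=\sigma_2+\sigma_3-2$, $\ell_3=\sigma_1-1$, $\ell_4=\sigma_1+\sigma_3-2$, and
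\[
f_1=\ell_1-2\sigma_1\ell_2,\quad f_2=\ell_1-3\sigma_1\ell_2,\quad f_3=\ell_3-2\sigma_2\ell_4,\quad f_4=\ell_3-3\sigma_2\ell_4 .
\]
Let $P=\{a\in A^4~|~\sum a_i=0,\ f_i\text{ divides }a_i\text{ for all }i\}$ and $\bS=N\Z\times N\Z\times\Z$. We claim that $\nu(P,\bS)\geqslant N$.

Localise at $z=(1,1,1)$. For $g=(\zeta,\eta,1)\in G_S$ we have $(gf_1)(z)=(\eta-1)(1-2\zeta)$, so $gf_1$ is a unit unless $\eta=1$. The remaining translates $\ell_1-2\zeta\sigma_1\ell_2$ are pairwise nonassociate primes of $A_z$, with product $\ell_1^N-2^N\sigma_1^N\ell_2^N$. The other $f_i$ behave in the same way. Hence $\bigcap_g(gP)_z$ is isomorphic to the module of relations among the four elements
\[
\ell_1^N-c^N\sigma_1^N\ell_2^N,\qquad \ell_3^N-c^N\sigma_2^N\ell_4^N\qquad(c=2,3).
\]
A matrix invertible over $A_z$ carries these to $\ell_1^N,\ldots,\ell_4^N$. As $\ell_4=-\ell_1+\ell_2+\ell_3$, the last coordinate maps the relations among the $\ell_i^N$ onto the localisation of $\mathfrak g_N$, in the coordinates $w=(-\ell_1,\ell_2,\ell_3)$. The claim follows from the two lemmas.

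\section{exceptional sublattices}

In Example 2.1, the surface $f_1=0$ contains the subtorus $\sigma_2=\sigma_3=1$ but is not stable under it. This allows many distinct translates of the surface to pass through one point. We now show that all growth arises in this manner. The {\it associated varieties} of $P$ are the subvarieties of $\bT$ defined by the associated primes of $A^k/P$.

\begin{definition}
A primitive sublattice $\bE$ is exceptional for $P$ if some associated variety of $P$ contains a coset of $G_E$, but is not stable under $G_E$.
\end{definition}

If $V$ is such a variety, then $G_E\neq1$, $V\neq\bT$, and the coset is a proper closed subset of the irreducible set $V$. Thus
\begin{equation}\label{dims}
1\leqslant\dim G_E<\dim V<n ,
\end{equation}
and an exceptional sublattice has rank between $2$ and $n-1$.

The next lemma is a known uniform version of the description of torsion points on subvarieties of a torus, compare \cite{bz}. We derive the form we need from Evertse's theorem \cite{ev}: for $a_1,\ldots,a_m\in\C^*$, the equation $a_1\zeta_1+\cdots+a_m\zeta_m=1$ has at most $(m+1)^{3(m+1)^2}$ solutions in roots of unity for which no nonempty subsum on the left vanishes.

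\begin{lemma}
Let $V\subset\bT$ be closed. There are a constant $C_V$ and a finite set $\mathcal E_V$ of primitive sublattices with the following property. For every $z\in\bT$, the torsion points of $z^{-1}V$ are covered by at most $C_V$ cosets of subtori $G_E$, $\bE\in\mathcal E_V$, each coset being contained in $z^{-1}V$.
\end{lemma}
\pf Let $V$ be defined by finitely many Laurent polynomials $\sum_\omega c_{l\omega}\sigma^\omega$, and let $g$ be a torsion point with $gz\in V$. Split the support of each polynomial into blocks that are minimal with the property that the sum of the terms $c_{l\omega}z^\omega g^\omega$ over the block is zero. There are finitely many possible splittings. Fix one, and let $\bE'$ be generated by the differences of exponents lying in a common block.

Divide the equation of each block by one of its terms and apply Evertse's theorem. The number of possibilities for the character $\omega\mapsto g^\omega$ of $\bE'$ is then bounded independently of $z$. So the points $g$ with this splitting lie in boundedly many cosets $gG_{E'}$. An element of $G_{E'}$ multiplies all terms of a block by the same number, hence $gG_{E'}\subset z^{-1}V$. Finally, $G_{E'}$ is a finite union of cosets of $G_E$, where $\bE=\Q\bE'\cap\bL$. \done

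\begin{lemma}
Let $Q\subset A^k$ be $\mathfrak p$-primary, and let $V$ be the variety of $\mathfrak p$. There is a number $\lambda$ such that every finite intersection of translates $gQ$, with $gV=V$, is already the intersection of at most $\lambda$ of them.
\end{lemma}
\pf Choose $e$ with $\mathfrak p^eA^k\subset Q$, and let $\lambda$ be the length of $(A^k/\mathfrak p^eA^k)_{\mathfrak p}$. The translates in question, and their finite intersections, are $\mathfrak p$-primary and contain $\mathfrak p^eA^k$. They are therefore determined by their images in this module of length $\lambda$. Intersect them one at a time, omitting any that does not decrease the intersection. \done

\begin{lemma}
Given finitely many submodules of $A^k$, there is a constant $C$ such that any intersection of $m\geqslant1$ of their translates is generated by at most $Cm^{n2^n}$ elements.
\end{lemma}
\pf Each submodule is generated by the rows of a polynomial matrix. Let $\delta\geqslant1$ bound the degrees of all the entries; translation preserves this bound. The intersection is the projection to $a$ of the solution module of the $km$ equations $a=b_1M_1,\ldots,a=b_mM_m$, where the $M_i$ are the translated matrices.

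Hermann's theorem \cite[Section 3]{as} states that the solutions of $p$ homogeneous linear equations over $\C[\sigma_1,\ldots,\sigma_n]$, with coefficients of degree at most $\delta$, are generated by solutions of degree at most $(2p\delta)^{2^n}$. These also generate the solutions over the localisation $A$. For $p=km$ their projections span a vector space of dimension at most $k\big((2km\delta)^{2^n}+1\big)^n$. \done

\begin{theorem}
For every submodule $P\subset A^k$ there are a constant $C$ and exceptional sublattices $\bE_1,\ldots,\bE_s$, $s\geqslant0$, such that every sublattice $\bS$ of full rank satisfies
\[
\nu(P,\bS)\leqslant C\kappa^{\,n2^n},\qquad\kappa=\max\big\{1,\,[\bL:\bS+\bE_1],\ldots,[\bL:\bS+\bE_s]\big\}.
\]
\end{theorem}
\pf Fix an irredundant primary decomposition of $P$. Let the $\bE_j$ be the exceptional members of the sets $\mathcal E_V$, as $V$ runs through the associated varieties.

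Let $z\in\bT$, and let $Q$ be a primary component, with variety $V$. Then $(gQ)_z=A_z^k$ unless $g\in z^{-1}V$. By Lemma 3.1, $G_S\cap z^{-1}V$ is a union of at most $C_V$ sets $g_0(G_S\cap G_E)$, where $\bE\in\mathcal E_V$ and $V$ contains a coset of $G_E$. If $V$ is stable under $G_E$, then by Lemma 3.2 the intersection of the $gQ$ over such a set is the intersection of at most $\lambda$ of them. Otherwise $\bE$ is one of the $\bE_j$, and the set has $[\bL:\bS+\bE]\leqslant\kappa$ elements.

Thus $\bigcap_{g\in G_S}(gP)_z$ is $A_z^k$, or is the localisation of an intersection of at most $C'\kappa$ translates of primary components, where $C'$ depends only on $P$. Lemmas 3.3 and 2.1 complete the proof. \done

\begin{corollary} Let $P\subset A^k$ be fixed, and let $\bS$ range over the sublattices of full rank.

\noindent(i) $\nu(P,\bS)\leqslant C\,[\bL:\bS]^{\,n2^n}$.

\noindent(ii) $\nu(P,\bS)$ is bounded if $n\leqslant2$, or if the system is controllable, or, more generally, if no associated variety $V$ with $2\leqslant\dim V<n$ contains a coset of positive dimension.

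\noindent(iii) For a prime $p$, the proportion of sublattices of index $p$ with $\nu(P,\bS)>C$ is at most $s/p^2$.
\end{corollary}
\pf (i) is immediate. In (ii) there are no exceptional sublattices, by \eqref{dims}; recall that a system is controllable exactly when $A^k/P$ is torsion free \cite[Theorem 7.1]{ps}. In (iii), $\kappa=1$ unless $\bS$ contains some $\bE_j$. A primitive sublattice of rank at least 2 lies in a proportion at most $(p^{n-2}-1)/(p^n-1)\leqslant p^{-2}$ of the sublattices of index $p$. \done

\section{divisibility conditions}

We next describe a class of modules whose contractions can be written down for all $N$ at once. Let $\Sigma$ be a polynomial ring over $\C$ in finitely many variables, and let $t$ be a further variable, which will become the shift $\sigma_1$. For $N\geqslant1$ put
\[
\tau=t^N,\qquad K=\C[\tau^{\pm1}],\qquad \Sigma_N=\Sigma[\tau^{\pm1}]\subset\Sigma_1=\Sigma[t^{\pm1}].
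\]

\begin{definition}
A sequence of submodules $X_N\subset\Sigma_N^k$ is a basic family if it is defined by a finite list, the same for all $N$, of conditions on $(a_1,\ldots,a_k)$ of the following two kinds:

(a) $\sum_\alpha\phi_\alpha a_\alpha=0$, where $\phi_\alpha\in\Sigma$;

(b) $v^N-\tau h^N$ divides $a_\alpha$, where $v$ is a variable of $\Sigma$, and $h\in\Sigma$ is nonzero and free of $v$.

\noindent The image of a basic family under a fixed coordinate projection is a definable family.
\end{definition}

Thus a definable family is one whose description may use auxiliary unknowns. Sums and intersections of definable families are definable. The divisor in (b) is prime in $\Sigma_N$, being linear in $\tau$ with coprime coefficients. So divisibility by a product of nonassociate divisors of this kind is also a basic condition.

\begin{lemma}
(i) A basic family satisfies $X_N=X_1\cap\Sigma_N^k$.

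\noindent(ii) If $X_N\subset\Sigma_N^k$ and $X'_N\subset(\Sigma'_N)^{k'}$ are basic families in disjoint sets of variables, then $X_N\otimes_KX'_N$ is a basic family in $(\Sigma\otimes\Sigma')_N^{kk'}$.
\end{lemma}
\pf (i) An element $a\in\Sigma_N$ is fixed by $t\mapsto\zeta t$ whenever $\zeta^N=1$. If $v-th$ divides it in $\Sigma_1$, then so do the nonassociate primes $v-\zeta th$, and hence so does their product $v^N-\tau h^N$. The quotient is again fixed, and lies in $\Sigma_N$. The converse is clear.

(ii) The divisors in (b) are monic in $v$. So $\Sigma_N^k/X_N$ embeds in a free $K$-module and is flat over the principal ideal domain $K$, as is $X_N$; likewise for $X_N'$. It follows that $X_N\otimes X_N'$ is the intersection of $X_N\otimes(\Sigma_N')^{k'}$ and $\Sigma_N^k\otimes X_N'$. These two modules are defined by $k'$ copies of the conditions for $X_N$, and $k$ copies of the conditions for $X_N'$, respectively. \done

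\begin{theorem}
For every $n\geqslant6$ there are $k$ and a submodule $P\subset A^k$ such that
\[
\nu(P,\bS_N)\geqslant N^{2^{\lfloor n/2\rfloor-3}}\qquad\text{for all }N\geqslant1 .
\]
\end{theorem}
\pf Let $j=\lfloor n/2\rfloor-3$. Let $\Sigma$ have the variables $x_0,y_0,\ldots,x_j,y_j,w_1,w_2,w_3$, and one unused variable if $n$ is odd, so $n-1$ variables in all. Put $F=x_0^N-\tau y_0^N$ and $D_i=N^{2^i}$, and let $\mathfrak n_i\subset\Sigma_N$ be the ideal $(x_0,y_0,\ldots,x_i,y_i)$. For nonzero $h\in\Sigma$ free of $x_0,y_0,\ldots,x_i,y_i$, we claim that
\[
\Gamma_i(h)=\{(Fa,Fb)~|~a,b\in\Sigma_N,\ b\equiv h^{D_i}a \bmod\mathfrak n_i\}
\]
is definable. As $F\mathfrak n_i$ is definable, it suffices to find a definable family contained in $\Gamma_i(h)$ that contains all the pairs $(Fa,Fh^{D_i}a)$, and to add $0\oplus F\mathfrak n_i$ to it.

For $i=0$, take the pairs $(Fa,Fb)$ for which there is a multiple $e=(x_0^N-\tau h^Ny_0^N)a'$ such that $y_0$ divides $Fa-e$ and $x_0$ divides $Fb-e$. These two conditions say that $a\equiv a'\bmod y_0$ and $b\equiv h^Na'\bmod x_0$, so this family has the required properties.

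To pass from $i$ to $i+1$, write $D=D_i$, $x=x_{i+1}$, $y=y_{i+1}$. Take the pairs $(Fa,Fb)$ for which there is an element $Fe$ with
\[
x^Da-y^Db\equiv(x-h^Dy)\,e \mod\mathfrak n_i .
\]
This family is definable by means of $\Gamma_i(x)$, $\Gamma_i(y)$, $\Gamma_i(h)$ and $\Gamma_i(1)$. It contains the pairs with $b=h^{D^2}a$. Conversely, reduce modulo $\mathfrak n_i$, substitute $h^Dy$ for $x$, cancel $y^D$, and then put $y=0$. This gives $b\equiv h^{D^2}a\bmod\mathfrak n_{i+1}$, and proves the claim.

Now let $D=D_j$. By the claim, the family
\[
\{Fa~|~(w_1+w_2+w_3)^Da\in(w_1^D,w_2^D,w_3^D)+\mathfrak n_j\}
\]
is the projection of a basic family $X_N\subset\Sigma_N^k$. Divide by $F$, set $\tau=1$, and set all variables of $\Sigma$ other than the $w_i$ to zero. This maps the family onto $\mathfrak g_D$. By Lemma 2.2, the fibre of $X_N$ at the point where $\tau=1$ and all variables of $\Sigma$ vanish has dimension at least $D$.

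Identify $t$ with $\sigma_1$, and the variables of $\Sigma$ with $\sigma_2-1,\ldots,\sigma_n-1$. Then $A$ and $A_{S_N}$ arise from $\Sigma_1$ and $\Sigma_N$ by inverting $\sigma_2\cdots\sigma_n$, which does not vanish at that point. By Lemma 4.1 (i), the module $P=AX_1$ contracts to $A_{S_N}X_N$, and this needs at least $D$ generators. \done

\section{boundary value problems on a cube}

The functions that we shall realise as numbers of laws are most easily described by linear algebra. Consider the vector space with basis $e_v$, $v\in\{0,\ldots,N\}^r$. Let $1_j$ be the $j$-th unit vector of $\Z^r$, and $\one=(1,\ldots,1)$. Define truncated shifts by $\partial_je_v=e_{v-1_j}$ and $\partial_j^*e_v=e_{v+1_j}$, where $e_v=0$ for $v$ outside the cube. Then $1-\partial_j^*\partial_j$ and $1-\partial_j\partial_j^*$ are the projections onto the faces $v_j=0$ and $v_j=N$.

\begin{definition}
A boundary value problem is a finite matrix $\Theta$, independent of $N$, whose entries are complex polynomials in the noncommuting symbols $\partial_j,\partial_j^*$, $1\leqslant j\leqslant r$. Its nullity is the function $\theta(N)=\dim_\C\ker\Theta$, $N\geqslant1$.
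\end{definition}

A register machine has finitely many states and finitely many registers holding nonnegative integers, which it can increase by one, decrease by one, and test for zero. We say that $f$ is {\it computable in linear space} if a deterministic register machine computes $f(N)$ from $N$ with all registers bounded by a polynomial in $N$. By the standard coding of tapes as integers \cite{fmr}, this is the case whenever a Turing machine computes $f(N)$ from $N$, both in binary, on a tape of length $O(\log N)$.

\begin{lemma}
Every function computable in linear space is the nullity of a boundary value problem with integer coefficients. The problem can be computed from the machine and the polynomial bound.
\end{lemma}
\pf From the machine for $f$ we obtain a machine with initial state $q_0$ and halting states $q_1,q_2$, which behaves as follows when started with registers $(N,y,0,\ldots,0)$. If $y<f(N)$, it halts in $q_1$ with its registers restored; otherwise it halts in $q_2$. Add a clock register that increases at every step. In a run with $y<f(N)$ the other registers are polynomially bounded and no configuration repeats, so the clock is polynomially bounded too. Choose $d$ so that in these runs all values are less than $(N+1)^d$.

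Define a partial map $\vartheta$ on the configurations with all values less than $(N+1)^d$. In a nonhalting state it performs one step. In state $q_1$ with positive clock, it decreases the clock. In state $q_1$ with zero clock and registers of the form $(N,y,0,\ldots,0)$, it {\it restarts}, changing the state to $q_0$. In all other cases, including overflow, it is undefined.

The clock falls only in state $q_1$, and this state can be left only by a restart. Hence every cycle of $\vartheta$ contains a restart. After a restart the machine follows its run on the input $(N,y)$, and it restarts again, with the same $y$, exactly when $y<f(N)$. So $\vartheta$ has exactly $f(N)$ cycles.

Write each register as $d$ digits in base $N+1$. A move of $\vartheta$ can be carried out by a routine of bounded length made of tests whether a digit is $0$ or $N$, changes of a digit by one, and loops that lower a digit to $0$ or raise it to $N$. These routines use finitely many auxiliary states. No cycle stays within the auxiliary states, and the map of first return to the original states is $\vartheta$. We obtain a partial map with $f(N)$ cycles on $\{\text{states}\}\times\{0,\ldots,N\}^r$.

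Let $T$ be its linear extension, equal to zero on a basis vector where the map is undefined. Then $T$ is a matrix, independent of $N$, of integer polynomials in the shifts and the projections onto faces. A vector fixed by $T$ lies in the image of every power of $T$, and so is supported on the cycles, whose points $T$ permutes. Hence $\Theta=1-T$ has nullity $f$. \done

We now express a nullity by divisibility conditions. Let $R=K[x_1,y_1,\ldots,x_r,y_r]$, graded by $\Z^r$ with $x_j,y_j$ of degree $1_j$. For positive integers $c$, the elements $F_{cj}=x_j^N-\tau(cy_j)^N$ are pairwise nonassociate primes of $R$.

\begin{lemma}
Let $\theta$ be the nullity of a boundary value problem. There are a matrix $\Phi=(\Phi_{\beta\alpha})$ over $\C[x_1,y_1,\ldots,x_r,y_r]$, vectors $d_\alpha,d'_\beta\in\Z^r$, and numbers $c(\alpha,j)\in\{1,2,3\}$, all independent of $N$, with the following properties. The entry $\Phi_{\beta\alpha}$ is homogeneous of degree $d'_\beta-d_\alpha$, and, with $D_\alpha=\prod_jF_{c(\alpha,j)j}$, the $K$-module
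\[
\{a=(a_\alpha)~|~a_\alpha\in R_{2N\one+d_\alpha},\ D_\alpha\text{ divides }a_\alpha,\ \Phi a=0\}
\]
is free of rank $\theta(N)$ for every $N\geqslant1$.
\end{lemma}
\pf Identify $e_v$ with $\prod_jx_j^{N-v_j}y_j^{v_j}$, so that the shifts act on the free $K$-module $W=R_{N\one}$. The kernel of $\Theta$ over $K$ is free of rank $\theta(N)$. Introduce a new unknown in $W$ for each intermediate result in the evaluation of $\Theta$. The kernel becomes the solution module of a fixed list of $\C$-linear equations and equations $b=\partial_ja$ or $b=\partial_j^*a$.

Replace $b=\partial_ja$ by the following conditions, in new unknowns $s,s'\in W$ and $s''\in R_{N\one-1_j}$:
\[
F_{1j}\text{ divides }s,\qquad F_{2j}\text{ divides }s',\qquad s+s'=x_js'',\qquad x_j(a-s-s')=y_jb .
\]
Since $(2^N-1)\tau$ is a unit, $F_{1j}$ and $F_{2j}$ form a basis of $Kx_j^N\oplus Ky_j^N$. So the first three conditions say that $s+s'$ is a multiple of $x_j^N$, that is, it is supported on the face $v_j=0$; and each such element arises from exactly one triple $(s,s',s'')$. The last equation, read modulo $y_j$, forces $s+s'$ to be the part of $a$ on this face, and it then says that $b=\partial_ja$. Thus the solution module is unchanged up to isomorphism. For $b=\partial_j^*a$, interchange $x_j$ and $y_j$ in the last two equations.

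Finally, multiply every unknown by $\prod_jF_{3j}$, and require it to be divisible by this product. If an unknown must also be divisible by $F_{cj}$, $c\in\{1,2\}$, express this by equating it to a further unknown that is required to be divisible by $F_{cj}\prod_{l\neq j}F_{3l}$. All the equations are homogeneous, and they form the matrix $\Phi$. \done

\section{prescribing the number of laws}

It remains to turn the rank of one graded piece, as in Lemma 5.2, into a number of generators. Auxiliary unknowns can no longer be introduced freely, as they were in Section 4, for they may bring unboundedly many generators of their own. Our device is to give the variables weights of both signs and to take the part of weight zero. This is the familiar Segre product construction, and the following example, a relative of Hartshorne's example on the quadric cone \cite{ha}, shows its effect.\medskip

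\noindent{\bf Example 6.1.} Give $x,y$ weight $1$, and $u_0,u_1$ weight $-1$. The subring of weight zero is $\C[\xi_1,\ldots,\xi_4]/(\xi_1\xi_4-\xi_2\xi_3)$, where $\xi=(xu_0,yu_0,xu_1,yu_1)$. The part of weight zero of the basic family $(x^N-\tau y^N)$ needs the $N+1$ generators $(x^N-\tau y^N)u_0^iu_1^{N-i}$ at the origin. For $N=1$ its preimage is the ideal $(\xi_1-t\xi_2,\ \xi_3-t\xi_4)$, since this ideal contains the quadric. Putting $t=\sigma_1$ and $\xi_i=\sigma_{i+1}-1$, we see from Lemma 4.1 (i) that the system \eqref{five} needs more than $N$ laws on $\bS_N$.\medskip

So a generator whose weight grows with $N$ can contribute many generators in weight zero, while one of fixed weight contributes boundedly many. We shall build a complex in which all generators have fixed weight, but one homology module sits at the degree required by Lemma 5.2.

Let $U=K[u_{ji}~|~1\leqslant j\leqslant r,\ 0\leqslant i\leqslant3]$, graded by $\Z^r$ with $u_{ji}$ of degree $1_j$. For a $U$-module $M$, let $\kos(M)$ be its Koszul complex on the $4r$ variables $u_{ji}$. Its homology is $\tor^U(K,M)$.

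\begin{lemma}
There are basic families of graded submodules $J'\subset J\subset U^{3^r}$ such that

\noindent(i) $J$ is generated by $3^r$ elements of degree $4N\one$, and $J'$ by $3^r$ elements of degree $5N\one$;

\noindent(ii) the homology of $\kos(J')$ and of $\kos(J)$ vanishes above homological degree $r$;

\noindent(iii) the inclusion induces an isomorphism $H_r(\kos(J'))\to H_r(\kos(J))$, and each of these modules is one copy of $K$, in degree $6N\one$.
\end{lemma}
\pf First let $r=1$, and drop the index $j$. For $i=1,2,3$, put $p_i=u_i^N-\tau u_0^N$ and $q_i=u_i^N-\tau(2u_0)^N$. Define
\begin{align*}
J&=\{b\in U^3~|~b_1+b_2+b_3=0,\ p_iq_i\text{ divides }b_i\text{ for all }i\},\\
J'&=\{b\in U^3~|~b_1+b_2+b_3=0,\ p_iq_1q_2q_3\text{ divides }b_i\text{ for all }i\}.
\end{align*}
These are basic families, isomorphic to the modules of relations among $p_1q_1,p_2q_2,p_3q_3$, and among $p_1,p_2,p_3$, respectively. Both sequences are regular, since the $i$-th term is a monic polynomial in $u_i$ over $K[u_0]$. Their Koszul complexes therefore give free resolutions
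\[
0\to U(-6N)\to U(-4N)^3\to J\to0,\qquad 0\to U(-6N)\to U(-5N)^3\to J'\to0 .
\]
Explicitly, $J$ is generated by $\epsilon_1=p_2q_2p_3q_3(0,1,-1)$ and its cyclic permutations $\epsilon_2,\epsilon_3$, with the single relation $\sum p_iq_i\epsilon_i=0$. The module $J'$ is generated by the $\epsilon'_i=q_i\epsilon_i$, with the single relation $\sum p_i\epsilon_i'=0$. So the inclusion lifts to a map of resolutions that is the identity on $U(-6N)$.

For general $r$, take the tensor products over $K$ of $r$ copies of these modules, in disjoint variables. They are basic by Lemma 4.1 (ii). As the factors are flat over $K$, the tensor products of the resolutions are again resolutions. They have length $r$ and last term $U(-6N\one)$, on which the inclusion lifts to the identity. Their differentials vanish when all the $u_{ji}$ are set to zero, and (i)--(iii) follow. \done

Let $\Sigma$ now be the polynomial ring over $\C$ in all the $x_j,y_j,u_{ji}$, so that $\Sigma_N=R\otimes_KU$. Give $x_j,y_j$ the {\it weight} $1_j$, give $u_{ji}$ the weight $-1_j$, and give $t$ the weight $0$. Write $M^{(w)}$ for the part of weight $w$ of a module $M$. The ring $B=\Sigma^{(0)}$ is generated by the $8r$ products $x_ju_{ji}$, $y_ju_{ji}$; let $B_+$ be the ideal they generate. Each $\Sigma^{(w)}$ is a finitely generated $B$-module, as only finitely many monomials of weight $w$ are divisible by none of these products.

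\begin{proposition}
Let $\theta$ be the nullity of a boundary value problem. There are a constant $c$, weights independent of $N$ for the basis of a free module $\Sigma^k$, and a basic family of homogeneous submodules $Z_N\subset\Sigma_N^k$, with the following property. For every $N$ there is an exact sequence of $B[\tau^{\pm1}]$-modules
\[
0\to Y_N\to Z_N^{(0)}\to K^{\theta(N)}\to0 ,
\]
where $Y_N$ is generated by $c$ elements, and $B_+$ acts as zero on $K^{\theta(N)}$.
\end{proposition}
\pf Take the data of Lemma 5.2, and let $E=\prod_jF_{4j}F_{5j}F_{6j}F_{7j}$, of degree $4N\one$. Put
\[
I'=\bigoplus_\alpha ED_\alpha R(d_\alpha),\qquad I=\bigoplus_\beta E\,R(d'_\beta),
\]
where $R(d)_e=R_{d+e}$. These are basic families, free over $R$, with generators of degrees $5N\one-d_\alpha$ and $4N\one-d'_\beta$. The matrix $\Phi$ defines a map $\Phi:I'\to I$ that preserves degrees. Dividing by $E$, we see from Lemma 5.2 that its kernel in degree $6N\one$ is free of rank $\theta(N)$ over $K$.

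Let $\mathcal C$ be the mapping cone of the map of complexes
\[
I'\otimes_K\kos(J')\longrightarrow I\otimes_K\kos(J)
\]
given by $\Phi$ and the inclusion. Thus $\mathcal C_i=(I'\otimes\kos_{i-1}(J'))\oplus(I\otimes\kos_i(J))$. The weight of a homogeneous tensor is the degree of its first factor minus the degree of its second.

By Lemma 4.1 (ii), each $\mathcal C_i$ is a basic family, in a free module whose basis has weights independent of $N$. The differentials preserve weight, and are restrictions of fixed matrices over $\Sigma$, built from $\Phi$ and the $u_{ji}$. Hence the module $Z_N$ of cycles in $\mathcal C_{r+1}$ is a basic family of homogeneous submodules. Let $Y_N$ be the image of $\mathcal C_{r+2}^{(0)}$ in it.

By Lemma 6.1 (i), $I'\otimes J'$ is generated by elements of weights $(5N\one-d_\alpha)-5N\one=-d_\alpha$, and $I\otimes J$ by elements of weights $-d'_\beta$. So $\mathcal C_{r+2}$ has generators $m_l$ whose number and weights $w_l$ do not depend on $N$. Therefore $\mathcal C_{r+2}^{(0)}=\sum_l\Sigma^{(-w_l)}[\tau^{\pm1}]\,m_l$ is generated over $B[\tau^{\pm1}]$ by a number of elements that does not depend on $N$. The same is then true of $Y_N$.

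Since $I'$ and $I$ are free over $K$, the long exact sequence of the cone and Lemma 6.1 (ii) give the exact sequence
\[
0\to H_{r+1}(\mathcal C)\to I'\otimes H_r(\kos(J'))\to I\otimes H_r(\kos(J)).
\]
By Lemma 6.1 (iii), $H_{r+1}(\mathcal C)$ is $\ker\Phi$ with all weights lowered by $6N\one$, and it is annihilated by the $u_{ji}$. Hence $Z_N^{(0)}/Y_N\simeq(\ker\Phi)_{6N\one}\simeq K^{\theta(N)}$, and $B_+$ annihilates this module. \done

For a sublattice $\bS$ of full rank, let $N(\bS)$ be the greatest common divisor of the first coordinates of its points. It equals $[\bL:\bS+\bE]$ for $\bE=0\times\Z^{n-1}$, an index of the kind that appears in Theorem 3.1. Both $N\Z^n$ and $\bS_N$ have $N(\bS)=N$. Our main result is the following.

\begin{theorem}
Let $f$ be computable in linear space or, more generally, let $f$ be the nullity of a boundary value problem. Then there are $n$, a nonzero ideal $P\subset A$, and a constant $c$, such that every sublattice $\bS\subset\Z^n$ of full rank satisfies
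\[
f(N(\bS))\leqslant\nu(P,\bS)\leqslant f(N(\bS))+c .
\]
\end{theorem}
\pf By Lemma 5.1 we may assume that $f$ is a nullity. Let $Z_N$ be as in Proposition 6.1, and let $M=(\Sigma^k)^{(0)}$, a finitely generated $B$-module. By Lemma 4.1 (i), $Z_N^{(0)}=Z_1^{(0)}\cap M[\tau^{\pm1}]$.

We first pass from modules to ideals, by Nagata's idealisation. Make $B\oplus M$ a ring with $M^2=0$, so that $Z_N^{(0)}$ is an ideal of $(B\oplus M)[\tau^{\pm1}]$. Choose a surjection $\pi:\C[\xi_1,\ldots,\xi_m]\to B\oplus M$ that sends the $\xi_i$ to the $8r$ generators of $B$ and to generators of $M$. Let $\mathfrak a_N\subset\C[\xi,\tau^{\pm1}]$ be the preimage of $Z_N^{(0)}$. Then $\mathfrak a_N=\mathfrak a_1\cap\C[\xi,\tau^{\pm1}]$. As $\ker\pi$ does not depend on $N$, the ideal $\mathfrak a_N$ is generated by $f(N)+c_1$ elements, for a constant $c_1$. It maps onto $K^{f(N)}$, on which all the $\xi_i$ act as zero, so its fibre at $\xi=0$, $\tau=1$ has dimension at least $f(N)$.

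Next we pass to a torus. Let $n=3m+1$, and call the shifts $\sigma_1$ and $\sigma_{i,\gamma}$, where $1\leqslant i\leqslant m$ and $\gamma\in\{1,-1,\sqrt{-1}\}$. Put $\Delta=\prod_{i,\gamma}(\xi_i-\gamma)$, and define the surjection
\[
\psi:A\to\C[\xi,\Delta^{-1},t^{\pm1}],\qquad\sigma_1\mapsto t,\quad\sigma_{i,\gamma}\mapsto\xi_i-\gamma .
\]
It maps $A_{S_N}$ onto $\C[\xi,\Delta^{-1},\tau^{\pm1}]$, and in both rings its kernel is generated by $2m$ linear polynomials in the $\sigma_{i,\gamma}$. Let $P=\psi^{-1}(\mathfrak a_1[\Delta^{-1}])$. The contraction of $P$ to $\bS_N$ is the preimage of $\mathfrak a_N[\Delta^{-1}]$. Since $\Delta(0)\neq0$, Lemma 2.1 gives
\begin{equation}\label{diag}
f(N)\leqslant\nu^*(P,\bS_N)\leqslant f(N)+c_1+2m .
\end{equation}

Finally, let $\bS$ be any sublattice of full rank, and $N=N(\bS)$. The elements of $G_S$ of the form $(\zeta,1,\ldots,1)$ are exactly those of $G_{S_N}$. Let $V\subset\bT$ be the variety of $\ker\psi$. It is stable under $G_{S_N}$, and $(gP)_z=A_z$ unless $gz\in V$.

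Suppose that $gz$ and $g'z$ both lie in $V$, where $g,g'\in G_S$. Corresponding coordinates of these two points have equal absolute values. A complex number is determined by its distances from the three noncollinear points $1,-1,\sqrt{-1}$, so every $\xi_i$ takes the same value at the two points. Hence $g^{-1}g'\in G_{S_N}$.

It follows that $\bigcap_{g\in G_S}(gP)_z$ is either $A_z$, or is carried by a translation to $\bigcap_{g\in G_{S_N}}(gP)_{z'}$ for a point $z'\in V$; if $z\in V$, we can take $z'=z$. All these ideals are nonzero, and so need at least one generator. Therefore $\nu^*(P,\bS)=\nu^*(P,\bS_N)$, and the theorem follows from \eqref{diag} and Lemma 2.1. \done

\noindent{\bf Example 6.2.} The functions $\lfloor\log_2\log_2(N+1)\rfloor$ and $2^{\lfloor\sqrt2\lfloor\log_2N\rfloor\rfloor}$ are computable in linear space. So there are scalar systems for which $\nu(P,N\Z^n)$ is of the order of $\log\log N$, or of $N^{\sqrt2}$. Trial division also runs in linear space. So there is a scalar system that needs at least $N$ laws on $N\Z^n$ when $N$ is prime, and a bounded number when $N$ is composite.\medskip

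Corollary 3.1 (ii) gives sufficient conditions for boundedness. There is no effective condition that is both necessary and sufficient in all dimensions.

\begin{corollary}
No algorithm decides, given $n$ and generators over $\Q(\sqrt{-1})$ of an ideal $P\subset A$, whether $\nu(P,\bS)$ is bounded over the sublattices $\bS$ of full rank. The same holds for boundedness over the sublattices $N\Z^n$.
\end{corollary}
\pf Given a register machine, started with empty registers, let $f(N)=N$ if it halts within $N$ steps, and $f(N)=0$ otherwise. A machine for $f$, and a linear bound on its registers, can be written down from the given one. Lemma 5.1 then yields an explicit problem $\Theta$ with integer coefficients. The remaining steps in the construction of $P$ take kernels, parts of weight zero, and preimages, all defined over $\Q(\sqrt{-1})$, and they can be carried out with Gr\"obner bases. By Theorem 6.1, the number of laws is bounded, in either sense, exactly when the given machine never halts. \done

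\section{Concluding Remarks}

The coarsest lattice of \cite{ps} is governed by the subgroups of the torus that preserve the equations of a system. The cost of contracting to the other sublattices of full rank is governed by the subtori that have a coset in an associated variety without preserving it. In their absence the number of laws is bounded. In their presence it is polynomially bounded in the index, and it can follow any function computable in linear space.

Some questions remain. For $n\geqslant6$ the best exponent in Corollary 3.1 (i) lies between $2^{\lfloor n/2\rfloor-3}$ and $n2^n$, and we have not determined it. The dimension $n$ in Theorem 6.1 is large and depends on $f$; we do not know which functions occur for $n=3$, nor whether boundedness is decidable there. Finally, Lemma 2.1 uses the finiteness of $G_S$, and Lemma 3.1 uses characteristic zero, so degenerate sublattices and systems over finite fields would need other arguments.

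\end{document}
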